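# Tight Bounds for Individually and Group Fair Set Cover with Bounded Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study weighted set cover in which each of $\ell$ possibly overlapping groups has a coverage quota and each element must be covered with a prescribed probability. For frequency $f$ and maximum weight $w_{\max}$, Duppala et al. [2026] obtain expected cost $f\,\mathrm{OPT}+\ell w_{\max}$. We give a randomized rounding algorithm with the same fairness guarantees and expected cost $f\,\mathrm{OPT}+(1+o(1))\,\ell w_{\max}/f$ as $f\to\infty$. An additive coefficient below $1/(f+1)$ is Unique-Games-hard. We also remove the additive term. If every set meets at most $K$ groups, we obtain the ratio $f+\ln K+\ln\ln K+5$. More precisely, we show that under the Unique Games Conjecture the best ratio is $(1\pm o(1))\,f\gamma(\ln K/f)$, where $\gamma$ is the value of an explicit zero-sum game.

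## 1 Introduction

Covering problems model the placement of a service so that it reaches a population at low cost. Two kinds of fairness are natural here. *Group fairness* asks that every protected group have enough covered members. *Individual fairness* asks that every person have a guaranteed chance of being covered.

The problem FairSC-IF of Duppala et al. [2026] imposes both. An instance has a ground set $\mathcal P$, sets $S_1,\dots,S_m\subseteq\mathcal P$ with weights $w_i\ge0$, groups $P_1,\dots,P_\ell\subseteq \mathcal P$ with quotas $k_c$, and probabilities $p_j$ for $j\in\mathcal P$. We must output a random family of sets that always covers at least $k_c$ elements of every $P_c$, and that covers every $j$ with probability at least $p_j$. We call such a random family *fair*. Every element lies in at most $f$ sets.

Duppala et al. find a fair family of expected weight at most $f\,\mathrm{OPT}+\ell w_{\max}$ (they normalize $w_{\max}=1$). The factor $f$ cannot be lowered under the Unique Games Conjecture [Khot and Regev, 2008], but the additive term can be far larger than OPT. In this paper we determine asymptotically how small that term can be when the factor stays $f$, and how large the factor must be for the term to disappear.

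## 2 Preliminaries and Problem Formulation

We identify a family of sets with its index set $C\subseteq[m]$. We write $\mathrm{cov}(C)$ for its union and $C+i$ for $C\cup\{i\}$. Put
$$k_c(C)=\max\{0,\,k_c-|\mathrm{cov}(C)\cap P_c|\},\qquad \deg_c(i,C)=|(S_i\cap P_c)\setminus \mathrm{cov}(C)|.$$
The family $C$ *satisfies* group $c$ if $k_c(C)=0$. An instance is *$K$-sparse* if every set meets at most $K$ groups. Every instance is $\ell$-sparse.

**Performance criteria.** We assume that the instance is feasible. OPT denotes the least expected weight of a fair family.

**The relaxation.** We use the knapsack cover inequalities of Carr et al. [2000], in the form given for coverage by Bera et al. [2014] and Inamdar and Varadarajan [2018]. The LP minimizes $w\cdot x$ over $x\in[0,1]^m$ subject to
$$\sum_{i:\,j\in S_i}x_i\ge p_j\qquad\forall j\in\mathcal P,\tag{IF}$$
$$\sum_i x_i\min\{\deg_c(i,A),k_c(A)\}\ge k_c(A)\qquad\forall A\subseteq[m],\ c\in[\ell].\tag{KC}$$
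Given $x$ and $\theta\in(0,1)$, let $A_\theta=\{i: fx_i>\theta\}$. The frequency bound gives
$$\sum_{i:\,j\in S_i}x_i\le\theta\qquad\text{for every } j\notin\mathrm{cov}(A_\theta).\tag{1}$$

**Lemma 1.** *In polynomial time we can find $x\in[0,1]^m$ with $w\cdot x\le\mathrm{OPT}$ that satisfies (IF), and satisfies (KC) for all groups and all of its own families $A_\theta$.*

*Proof.* The indicator vector of a family that meets all quotas satisfies (KC). The marginals of a fair family therefore satisfy (KC), and they satisfy (IF) by a union bound. So the LP value $\mathrm{LP}^*$ is at most OPT.

For a budget $b$, run the ellipsoid method on the LP constraints together with $w\cdot x\le b$. At each query point, check (KC) only for the at most $m+1$ distinct families $A_\theta$, check all the other constraints, and stop if the point passes. The run either returns a passing point or certifies that $b<\mathrm{LP}^*$.

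The denominator of $\mathrm{LP}^*$ has a known upper bound of polynomial bit length. Binary search gives an interval $(b_0,b_1]$ with $b_0<\mathrm{LP}^*$ and a passing point for $b_1$, so short that it contains at most one rational with such a denominator. Run once more at that rational, if it exists, and keep the cheapest passing point. Either $\mathrm{LP}^*>b_1$ or $\mathrm{LP}^*$ is that rational, so the point costs at most $\mathrm{LP}^*$. □

We fix this $x$ in Sections 4 and 5.

## 3 Related Work and Contributions

Without individual fairness, Bera et al. [2014] give an $O(\log\ell)$-approximation for $f=2$. For general $f$, Hong and Kao [2018] obtain $(f+1)(1+\frac12+\dots+\frac1\ell)$, and Inamdar and Varadarajan [2018] obtain $O(f+\log\ell)$. Chekuri et al. [2019] improve the latter to $O(f+\log K)$ on $K$-sparse instances. For linear covering constraints, which correspond to $f=1$, Chekuri and Quanrud [2019] obtain $\ln K+\ln\ln K+O(1)$ by rounding with alteration.

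Bandyapadhyay et al. [2023] prove the bound $2\,\mathrm{OPT}+\ell$ for unweighted vertex cover with quotas, which Duppala et al. [2026] generalize. For constant $\ell$, enumeration gives ratios independent of $\ell$ [Bandyapadhyay et al., 2023, Bajpai et al., 2025]. Here $\ell$ is part of the input.

### 3.1 Limitations of prior techniques

The natural LP cannot certify a smaller additive term. Take $\ell$ disjoint unit-weight sets of size $M$, each forming a group with quota one. That LP has value $\ell/M$, while $\mathrm{OPT}=\ell$.

The algorithms based on (KC) avoid this gap. However, they separate heavy from light elements at a fixed constant threshold, which loses a constant factor on $f$. Keeping the coefficient of OPT equal to $f$ requires thresholds arbitrarily close to one.

### 3.2 Our Contributions

Our algorithm draws the threshold at random and samples the remaining sets at an intensity that depends on the threshold. All of our outputs are fair, and all running times are polynomial in the input size, including $f$ and $\ell$.

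1. **The additive term.** For $f\ge16$ we obtain expected weight $f\,\mathrm{OPT}+\alpha_f\ell w_{\max}$, where $\alpha_f\le13/f$ and $\alpha_f\le(1+O(1/\ln f))/f$ (Theorem 1). For every $f$, a coefficient below $1/(f+1)$ is Unique-Games-hard (Theorem 3).
2. **The approximation ratio.** For all $f\ge1$ and $K\ge3$ we obtain $\lambda\,\mathrm{OPT}+\ell w_{\max}/K$ in general and $\lambda\,\mathrm{OPT}$ on $K$-sparse instances. Here $\lambda\le f+\ln K+\ln\ln K+5$ and $\lambda\le(1+o(1))f\gamma(\ln K/f)$ (Theorem 2). The second bound is asymptotically optimal for both guarantees (Theorem 4). The threshold $f\gamma(\ln K/f)$ lies strictly between $\max\{f,\ln K\}$ and $f+\ln K$.

For $f\le15$ and leading factor exactly $f$, we leave the best additive coefficient between $1/(f+1)$ and $1$. We do not address the additional concentration guarantees that Duppala et al. prove for sets of bounded size.

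Two ingredients of the algorithm come from earlier work. Analyzing a submodular function along exponential clocks goes back to Calinescu et al. [2007]. Bajpai et al. [2025] take a few greedy sets to make all marginal gains small. The sources of the hardness proofs are given in Section 6.

## 4 Algorithmic Results

**The algorithm.** We draw a threshold $\theta\in(0,1)$ and a time $t$ from a joint distribution specified later. Throughout, $s=1-\theta$. We then run two procedures.

**ClockRound.** Give each set $i$ an independent exponential clock $E_i$ of rate $x_i$. Select
$$C_t=A_\theta\cup\{i:E_i\le t\}.$$

**Repair.** Treat each group $c$ separately. Let $B_0=A_\theta$, and obtain $B_r$ from $B_{r-1}$ by adding a set that maximizes $\deg_c(i,B_{r-1})$. If $C_t$ satisfies $c$, put $N_c=0$. Otherwise let $N_c$ be the least $r\ge1$ for which $C_t\cup B_{r-1}\cup\{i\}$ satisfies $c$ for some $i$, and add $B_{r-1}\cup\{i\}$ to the output. This adds at most $N_c\le m$ sets to $C_t$.

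### 4.1 Correctness and Fairness Guarantees

Repair always meets every quota. Individual fairness already holds after ClockRound. In Lemmas 2–4, $\theta$ and $t$ are fixed.

**Lemma 2.** *Suppose that $t\ge1/s$, or that $s\le1/5$ and $t\ge2\ln(e/s)$. Then $C_t$ covers each $j$ with probability at least $p_j$.*

*Proof.* In both cases $e^{-\theta t}\le s$. In the first case this follows from $e^{\theta/s}\ge1+\theta/s=1/s$, and in the second from $\theta\ge1/2$. By concavity, $1-e^{-ty}\ge y$ for all $y\in[0,\theta]$. An element $j\notin\mathrm{cov}(A_\theta)$ has $y=\sum_{i:j\in S_i}x_i\in[p_j,\theta]$ by (IF) and (1), and it is covered with probability $1-e^{-ty}$. □

### 4.2 Analysis of ClockRound and Repair

Fix a group $c$ with $k=k_c(A_\theta)>0$; for the other groups $N_c=0$. For $C\supseteq A_\theta$ define
$$z(C)=k_c(C)/k,\qquad d_i(C)=\min\{\deg_c(i,C),k\}/k.$$
If $C+i$ does not satisfy $c$, then $z(C+i)=z(C)-d_i(C)$. A single knapsack cover inequality controls the progress of the whole process.

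**Lemma 3.** *If $C\supseteq A_\theta$ does not satisfy $c$, then $\sum_i x_id_i(C)\ge s+\theta z(C)$.*

*Proof.* Let $X=P_c\cap(\mathrm{cov}(C)\setminus\mathrm{cov}(A_\theta))$, so that $|X|=k(1-z(C))$. We have $kd_i(C)\ge kd_i(A_\theta)-|S_i\cap X|$. Multiply by $x_i$ and sum over $i$. By (KC) and (1), the result is at least $k-\theta|X|=k(s+\theta z(C))$. □

**Lemma 4.**

*(i) If $L=st\ge1$ and $q=Le^{1-L}$, then $\Pr[N_c>0]\le q$, and $\Pr[N_c>r]\le q^r$ for all integers $r\ge1$.*

*(ii) If $s\le1/5$ and $t\ge2\ln(e/s)$, then*
$$\mathbb E[N_c]\le\min\{1,2e^{-st}\}+e^{-t/2}/s^2.$$

*Proof.* We start with two observations. First, let $B\supseteq A_\theta$ be fixed, and suppose that $\Psi\ge0$ satisfies
$$\sum_i x_i\big(\Psi(C)-\Psi(C+i)\big)\ge\kappa\Psi(C)\qquad\text{for all }C\supseteq B.$$
The process $B\cup C_\tau$ is a finite Markov chain that adds $i$ at rate $x_i$. Hence $\frac{d}{d\tau}\mathbb E\Psi\le-\kappa\,\mathbb E\Psi$, and
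$$\mathbb E[\Psi(B\cup C_t)]\le e^{-\kappa t}\Psi(B).\tag{2}$$

Second, if $B_r$ satisfies $c$, then $N_c\le r$. When bounding $\Pr[N_c>r]$ for $r\ge1$, we may thus assume that it does not. The first $r$ greedy gains are then nonincreasing with sum below $k$, so
$$d_i(C)\le1/r\qquad\text{for all } i\text{ and all }C\supseteq B_{r-1}.\tag{3}$$

*Part (i).* Suppose that $d_i(C)\le1/r$ for all $i$ and all $C\supseteq B$. Take $\Psi=L^{rz}\mathbf 1[z>0]$. When $z>0$, adding $i$ removes at least a fraction
$$1-L^{-rd_i}\ge rd_i(1-1/L)$$
of $\Psi$, by concavity. By Lemma 3, (2) holds with $\kappa=rs(1-1/L)$. So $B\cup C_t$ fails to satisfy $c$ with probability at most $L^re^{-r(L-1)}=q^r$. Apply this with $B=A_\theta$ and $r=1$ for the first claim, and with $B=B_{r-1}$ for the second.

*Part (ii).* Take $B=A_\theta$ and $\Psi=(1+z)\mathbf 1[z>0]$. When $z>0$, adding $i$ lowers $\Psi$ by at least $d_i$. Since $s+\theta z\ge s(1+z)$, Lemma 3 and (2) give $\Pr[N_c>0]\le2e^{-st}$.

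Now let $r\ge1$. Call $C$ *far* if no family $C+i$ satisfies $c$. If $N_c>r$, then $B_{r-1}\cup C_t$ is far. Take $B=B_{r-1}$ and
$$W=s+\theta z,\qquad h=1+rs,\qquad \Psi=W^h\,\mathbf 1[C\text{ is far}].$$
If $C$ is not far, then neither is any superset, and the hypothesis of (2) is trivial at $C$. If $C$ is far, then $d_i<z$, and (3) gives
$$v_i:=\frac{\theta d_i}{W}\le\frac{d_i}{s+d_i}\le\frac1h .$$
Adding $i$ removes at least a fraction $1-(1-v_i)^h\ge1-e^{-hv_i}\ge(1-1/e)hv_i$ of $\Psi$. Lemma 3 gives $\sum_ix_iv_i\ge\theta\ge4/5$, so (2) holds with $\kappa=h/2$.

Since $s\le W\le1$, we get $\Pr[N_c>r]\le\xi^{1+rs}$, where $\xi=e^{-t/2}/s\le1/e$. Therefore
$$\sum_{r\ge1}\Pr[N_c>r]\le\frac{\xi}{e^s-1}\le\frac{\xi}{s}=\frac{e^{-t/2}}{s^2}.\qquad\square$$

We next choose the distribution of $(s,t)$ so that ClockRound costs at most $f\,\mathrm{OPT}$.

**Lemma 5.** *Let $0<s_1<1$, and let $t:(0,s_1]\to[0,\infty)$ satisfy $\int_0^{s_1}e^{t(s)/f}ds\le1$. Draw $s$ with density $e^{t(s)/f}$ on $(0,s_1)$ and the remaining mass at $s_1$, and use the time $t=t(s)$. If $\mathbb E[t]\le f$, then $\Pr[i\in C_t]\le fx_i$ for every $i$.*

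*Proof.* We may assume that $u=fx_i<1$. Then
$$\Pr[i\notin C_t]=\mathbb E\big[\mathbf 1[s\le1-u]\,e^{-tu/f}\big].$$
If $1-u\ge s_1$, the indicator is always one, and this is at least $1-u\,\mathbb E[t]/f\ge1-u$. Otherwise it equals $\int_0^{1-u}e^{t(s)(1-u)/f}ds\ge1-u$. □

**Theorem 1.** *For $f\ge16$, a randomized polynomial-time algorithm for FairSC-IF has the following guarantees. (i) Its expected weight is at most $f\,\mathrm{OPT}+\alpha_f\,\ell w_{\max}$, where*
$$\alpha_f\le\frac{13}{f}\qquad\text{and}\qquad\alpha_f\le\frac{1+O(1/\ln f)}{f}.$$
*(ii) Every element $j$ is covered with probability at least $p_j$. (iii) Every quota is met with probability one.*

*Proof.* We give two schedules that meet the hypotheses of Lemma 5 and have $s_1\le1/5$ and $t(s)\ge2\ln(e/s)$. Fairness then follows from Section 4.1, and $\mathbb E[w(C_t)]\le f\,\mathrm{OPT}$. It remains to bound $\mathbb E[N_c]$ by Lemma 4(ii). The algorithm uses the schedule with the better bound.

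*The explicit bound.* Let $s_1=1/5$ and $t(s)=3f/4+4\ln(1/(5s))$, and put $\omega=4/f\le1/4$. The density is $e^{3/4}(5s)^{-\omega}$. Its mass is $e^{3/4}/(5(1-\omega))<0.57$, and
$$\mathbb E[t]=\frac{3f}4+\frac{4e^{3/4}}{5(1-\omega)^2}<\frac{3f}4+3.1\le f.$$
Also $e^{-t/2}/s^2=25e^{-3f/8}$ and $t\ge3f/4$. Hence
$$\mathbb E[N_c]\le25e^{-3f/8}+2e^{-3f/20}+2e^{3/4}\int_0^\infty(5s)^{-\omega}e^{-3fs/4}\,ds.$$
For $f\ge16$ the first two terms are at most $1/f$ and $3/f$. The third equals
$$\frac{8e^{3/4}}{3f}\,\Gamma(1-\omega)\,(3f/20)^{4/f}\le\frac{5.65\cdot1.23\cdot1.25}{f}<\frac9f,$$
where we used $\Gamma(1-\omega)\le\Gamma(3/4)$ and $(3f/20)^{4/f}\le e^{0.6/e}$.

*The asymptotic bound.* For large $f$, let $s_1=4\ln f/f$ and
$$t(s)=\begin{cases}6\ln(1/s)&s\le1/f,\\ \tfrac12f\ln f&1/f<s<s_1,\\ f/2&s=s_1.\end{cases}$$

- The first range has density $s^{-6/f}$ and mass $f^{-1+6/f}/(1-6/f)=(1+O(\ln f/f))/f$. It contributes $O(\ln f/f)$ to $\mathbb E[t]$. On it, $\mathbb E[N_c\mid s]\le1+s\le1+1/f$.
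- The second range has density $\sqrt f$ and mass at most $4\ln f/\sqrt f$. It contributes at most $2\sqrt f\ln^2f$ to $\mathbb E[t]$. Its contribution to $\mathbb E[N_c]$ is at most
$$2\sqrt f\int_{1/f}^\infty f^{-fs/2}ds+f^{2-f/4}=\frac4{f\ln f}+f^{2-f/4}.$$
- The atom contributes at most $f/2$ to $\mathbb E[t]$, and at most $2f^{-2}+f^2e^{-f/4}$ to $\mathbb E[N_c]$.

So Lemma 5 applies for large $f$, and $\mathbb E[N_c]\le(1+O(1/\ln f))/f$. □

**Running time.** After Lemma 1, the algorithm draws $m+1$ random variables and performs $\ell$ greedy computations. As usual, we treat sampling from explicit one-dimensional distributions as a primitive operation.

## 5 Multiplicative guarantees for sparse set families

By Lemma 4(i), the time $t=L/s$ leaves each group unsatisfied with probability at most about $e^{-L}$. With $a=L/f$ and $u=fx_i$, set $i$ then belongs to $C_t$ with probability
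$$H_a(\theta,u)=\begin{cases}1&u>\theta,\\ 1-e^{-au/(1-\theta)}&u\le\theta.\end{cases}$$

**Definition 1.** For $a>0$, let
$$\gamma(a)=\inf_\mu\ \sup_{u>0}\ \frac{\mathbb E_{\theta\sim\mu}[H_a(\theta,u)]}{u},$$
where $\mu$ ranges over finitely supported distributions on $(0,1)$.

**Lemma 6.** *We have $\gamma(ba)\le b\,\gamma(a)$ for $b\ge1$, and*
$$\max\{1,a\}<\frac1{1-e^{-1/a}}\le\gamma(a)<1+a.$$

*Proof.* The first claim follows from $H_{ba}\le bH_a$.

Suppose that $\mu$ has value $g$. Then $\Pr[\theta<u]\le gu$ for all $u>0$. So $g>1$, and $\theta$ stochastically dominates the uniform distribution on $[0,1/g]$. Letting $u\to0$ gives
$$g\ge a\,\mathbb E\Big[\frac1{1-\theta}\Big]\ge ag\ln\frac g{g-1},$$
which rearranges to $g\ge1/(1-e^{-1/a})$.

For the upper bound, let $\theta_0=1/(1+a)$ and take $\theta$ uniform on $\{\theta_0-2\eta,\theta_0+\eta\}$, with $\eta>0$ small. For $u$ at most the lower point, the ratio is at most $a\,\mathbb E[1/(1-\theta)]<1+a$. Between the two points it tends to $(1-\frac1{2e})(1+a)$ as $\eta\to0$. Above them it is at most $1/(\theta_0+\eta)<1+a$. □

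The game can be solved to any accuracy by a small linear program.

**Lemma 7.** *Let $0<\varepsilon<1/2$ and $U=\{(1-\varepsilon)^j:0\le j\le J\}$, with least element $u_*\le\min\{\varepsilon,\varepsilon^2/a\}$. Let $\gamma_U$ be the value of the game in Definition 1 when $\theta\in U\setminus\{1\}$ and $u\in U$. Then $\gamma_U\le\gamma(a)/(1-\varepsilon)$, and an optimal strategy for this finite game satisfies*
$$\mathbb E[H_a(\theta,u)]\le\gamma_Uu/(1-\varepsilon)\qquad\text{for all }u>0.$$
*In particular, $\gamma_U\ge(1-\varepsilon)\gamma(a)$.*

*Proof.* Round $\theta$ down to a point $\theta'\in U\setminus\{1\}$, or up to $\theta'=u_*$ if $\theta<u_*$. In both cases $H_a(\theta',u)\le H_a(\theta,u/(1-\varepsilon))$ for all $u$. This proves the first claim.

For the second claim, if $u_*\le u\le1$, round $u$ up to $U$. If $u>1$, use $\gamma_U\ge1$. If $u<u_*$, note that $u_*\le\theta\le1-\varepsilon$ and $au_*/(1-\theta)\le\varepsilon$. Therefore
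$$\frac{H_a(\theta,u)}u\le\frac a{1-\theta}\le\frac{H_a(\theta,u_*)}{(1-\varepsilon)u_*}.\qquad\square$$

**Continue.** On sparse instances we replace Repair by the following procedure. Let the clocks run past time $t$. When clock $i$ rings, add $i$ if $S_i$ meets a group that is still unsatisfied.

Until group $c$ is satisfied, every ringing set that meets $P_c$ is added. So $c$ is satisfied at time $\tau\ge t$ exactly when $C_\tau$ satisfies it. By Lemma 3, this has happened once all clocks of positive rate have rung.

**Theorem 2.** *For all integers $f\ge1$ and $K\ge3$ there is $\lambda=\lambda(f,K)$ with*
$$\lambda\le f+\ln K+\ln\ln K+5\qquad\text{and}\qquad\lambda\le(1+o(1))\,f\gamma(\ln K/f)\ \text{ as } f+K\to\infty,$$
*such that in randomized polynomial time we can find a fair family of expected weight at most*

*(a) $\lambda\,\mathrm{OPT}+\ell w_{\max}/K$ on every instance of frequency at most $f$;*

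*(b) $\lambda\,\mathrm{OPT}$ if the instance is also $K$-sparse, in particular if $\ell\le K$.*

*Proof.* We use $t=L/s$, where $L\ge1$ is such that $\delta:=K(L+1)e^{1-L}\le1/3$. Lemma 2 gives individual fairness. Let $q=Le^{1-L}\le\delta/K$.

For (a) we run Repair. Lemma 4(i) gives $\mathbb E[N_c]\le q+q/(1-q)\le1/K$. It remains to bound the weight of $C_t$. The output of Continue contains $C_t$, so the bounds on $C_t$ used below cover this case too.

For (b) we run Continue. Fix $\theta$ and $i\notin A_\theta$. If $i$ is added after time $t$, then one of its at most $K$ groups is unsatisfied at time $t$, which has probability at most $Kq\le\delta$. Moreover, $i$ is added at rate at most $x_i$, and only while one of its groups is unsatisfied. By Lemma 4(i), the probability of adding it after time $t$ is also at most
$$Kx_i\int_t^\infty s\tau\,e^{1-s\tau}d\tau=\delta x_i/s .$$
Thus, given $\theta$, a set $i\notin A_\theta$ is in the output with probability at most
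$$1-e^{-Lx_i/s}+\delta\min\{1,x_i/s\}.\tag{4}$$
The first term of (4) is $\Pr[i\in C_t]$, on any instance.

For the explicit bound take $L=\ln K+\ln\ln K+4$. Then $L+1\le6\ln K$, so $\delta\le6e^{-3}<1/3$. Put $\lambda=f+L+1$ and $\theta=f/\lambda$. Sets in $A_\theta$ have $\lambda x_i>1$. For the other sets, (4) is at most $(L+1)x_i/s=\lambda x_i$.

If $\ln K\le\sqrt f$, the explicit bound is $(1+o(1))f$, which suffices for the asymptotic claim because $\gamma\ge1$. Otherwise $K\to\infty$, and we take $L=\ln K+3\ln\ln K$, so that $\delta=o(1)$. Draw $\theta$ from the strategy of Lemma 7 with $a=L/f$ and $\varepsilon=1/\ln K$. That game has $\operatorname{polylog}K$ entries, and it suffices to compute them with relative error $o(1)$.

Since $1-e^{-Lx_i/s}\ge\frac12\min\{1,x_i/s\}$, averaging (4) over $\theta$ shows that $i$ is selected with probability at most
$$(1+2\delta)\,\mathbb E[H_{L/f}(\theta,fx_i)]\le(1+o(1))\,\gamma(L/f)\,fx_i.$$
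Finally, $\gamma(L/f)\le(1+o(1))\gamma(\ln K/f)$ by Lemma 6. □

## 6 Hardness of Approximation

We call a guarantee *UG-hard* if, under the Unique Games Conjecture [Khot, 2002], a randomized polynomial-time algorithm achieving it implies $\mathsf{NP}\subseteq\mathsf{BPP}$. A proof of the conjecture has been announced in a recent preprint [OpenAI, 2026]; we keep it as a stated hypothesis. Both theorems below hold even for disjoint groups and $p_j=0$.

The reductions use one layer of biased long codes for each LP value, as in Kumar et al. [2009]. We also borrow the use of pairwise independence from Austrin and Mossel [2009] and random sparsification from Trevisan [2001]. Lemma 9 is a one-sided form of the "It Ain't Over Till It's Over" principle, which Bansal and Khot [2009] applied to vertex cover. What is specific to our problem is that one quota of frequency $f$ can express a disjunction of $f$ long conjunctions and any number of single sets. The proofs are in Appendix A.

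**Theorem 3.** *Fix $f\ge1$ and $\lambda,\alpha\ge0$ with $\lambda/(f+1)+\alpha<1$. On unit-weight instances of frequency at most $f$, expected weight $\lambda\,\mathrm{OPT}+\alpha\ell$ is UG-hard. In particular, this holds for $\lambda=f$ and every $\alpha<1/(f+1)$.*

**Theorem 4.** *Fix $\varepsilon_0\in(0,1)$, and fix integers $f\ge1$ and $K\ge3$ with $f+K$ sufficiently large in terms of $\varepsilon_0$. For $\lambda=(1-\varepsilon_0)f\gamma(\ln K/f)$, each of the guarantees (a) and (b) of Theorem 2 is UG-hard.*

## A Omitted Proofs from Section 6

### A.1 Tools

**Unique games.** A unique game is a biregular bipartite graph on $V\cup V'$ with a permutation $\pi_{vv'}$ of $[R]$ on each edge. A labeling $\sigma$ satisfies the edge $vv'$ if $\pi_{vv'}(\sigma(v))=\sigma(v')$. The conjecture states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish the following cases. In the YES case, some labeling satisfies a $1-\eta$ fraction of the edges. In the NO case, no labeling satisfies more than an $\eta$ fraction.

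Our reductions succeed with probability at least $0.9$. The claimed guarantee in the YES case will be smaller, by a constant factor, than a known lower bound on the optimum in the NO case. Markov's inequality and repetition then decide the game with bounded error.

**Low influences.** On a product space, $\mathrm{Inf}_i(g)$ is the expected variance of $g$ in coordinate $i$. We use two special cases of Theorem 1.14 of Mossel [2010]. Let $y^1,\dots,y^h\in\{0,1\}^R$ be strings whose coordinates $(y^1_i,\dots,y^h_i)$ are independent draws from a fixed distribution with nonconstant bits. For every $\zeta>0$ there is a $\tau>0$, independent of $R$, such that the following hold for $[0,1]$-valued functions with all influences at most $\tau$.

- **(M1)** If $h=2$, the two bits have correlation at most $\rho<1$ in absolute value, and $\mathbb Eg_1,\mathbb Eg_2\ge\delta$, then $\mathbb E[g_1(y^1)g_2(y^2)]\ge\underline\Gamma_\rho(\delta)-\zeta$. Here $\underline\Gamma_\rho(\delta)=\Pr[X\le\Phi^{-1}(\delta),\,Y\ge\Phi^{-1}(1-\delta)]>0$ for $\rho$-correlated standard Gaussians $X,Y$.
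- **(M2)** If the bits are pairwise independent and none is a function of the others, then $\mathbb E\prod_jg_j(y^j)\ge\prod_j\mathbb Eg_j-\zeta$.

**Clauses.** A *clause* consists of $f$ *blocks*, each a list of $T$ sets, and a nonempty list of sets called *singles*. A family satisfies the clause if it contains a whole block or a single.

We encode a clause as a group of new elements with quota $T^f$. For every choice of one position in each block, create an element lying in the chosen sets. Also give each single $T^f$ private elements. Frequencies are at most $f$. A family with no single meets the quota exactly when it covers all elements of the first kind, that is, when it contains a whole block.

**Layers and probes.** Fix a small rational $\varepsilon>0$ and a rational *bias* $0<\beta<(1-\varepsilon)^2$. Let $\beta'=\beta/(1-\varepsilon)$ and $\beta''=\beta/(1-\varepsilon)^2$. A *layer* of bias $\beta$ consists of $n$ sets with names $(v',y)\in V'\times\{0,1\}^R$. Names are repeated so that a uniformly random set has $v'$ uniform and, independently, $y$ a $\beta''$-biased string. We may take $n$ to be a large constant multiple of $|V'|$.

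To *lift* a string from bias $\beta$ to $\beta'$, or from $\beta'$ to $\beta''$, turn its zeros into ones independently with the appropriate probability. A bit and its first lift have correlation
$$\sqrt{\frac{\beta(1-\beta')}{\beta'(1-\beta)}}\le\rho:=\sqrt{1-\varepsilon},$$
and the same bound holds for the second lift. So averaging a function over a lift multiplies each Fourier coefficient of degree $d$ by a factor in $[0,\rho^d]$.

A *probe* at $(v,y)$ lifts $y$ twice, picks a random neighbor $v'$ of $v$, moves each coordinate $i$ to position $\pi_{vv'}(i)$, and returns a random set with the resulting name. If $v$ is uniform and $y$ is $\beta$-biased, the probe is uniform on the layer. A *block* at $(v,y)$ consists of $T$ independent probes.

Fix a family $C$. Let $G_v(y)$ be the probability that a probe at $(v,y)$ lies outside $C$. Let $g_v(y')$ be the same probability given that the first lift is $y'$. Both functions have the same mean $q_v$, and $\mathbb E_v[q_v]$ is the fraction of the layer outside $C$. Call $v$ *quiet* if all influences of $g_v$ are at most $\tau$. The influences of $G_v$ are then at most $\tau$. Those of $(1-G_v)^T$ are at most $T^2\tau$, because $r\mapsto(1-r)^T$ is $T$-Lipschitz on $[0,1]$.

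**Lemma 8.** *In the NO case, for every $C$, at most a $4\eta/(\varepsilon\tau^2)$ fraction of $V$ is not quiet.*

*Proof.* The function $g_v$ is the average, over the neighbors $v'$ of $v$, of permuted copies of functions $g_{v'}$ that do not depend on $v$. Each $g_{v'}$ is a $[0,1]$-valued function averaged over one lift. Its total influence is therefore at most $\max_dd(1-\varepsilon)^d\le1/\varepsilon$, and at most $2/(\varepsilon\tau)$ of its coordinates have influence at least $\tau/2$. Label $v'$ with a random such coordinate, if there is one.

Label each non-quiet $v$ with an $i$ such that $\mathrm{Inf}_i(g_v)>\tau$. By convexity of influences, at least a $\tau/2$ fraction of its neighbors have $\mathrm{Inf}_{\pi_{vv'}(i)}(g_{v'})\ge\tau/2$. So at least an $\varepsilon\tau^2/4$ fraction of its edges is satisfied in expectation. □

**Lemma 9.** *For all $\varepsilon,\delta\in(0,1)$ there is a $T$, independent of $\beta$, such that the following holds for every $\beta$ and all sufficiently small $\tau$. If $v$ is quiet and $q_v\ge\delta$, then a block at $(v,y)$, with $y$ a $\beta$-biased string, lies inside $C$ with probability less than $\delta$.*

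*Proof.* Take $T>2/\underline\Gamma_\rho(\delta)$. The probability in question is $\mathbb E[(1-G_v)^T]$. If it were at least $\delta$, then (M1) would give the contradiction
$$\tfrac12\underline\Gamma_\rho(\delta)\le\mathbb E\big[(1-G_v(y))^Tg_v(y')\big]=\mathbb E\big[(1-G_v)^TG_v\big]\le1/T.\qquad\square$$

**Completeness.** All our random clauses are drawn as follows. Pick $v\in V$ uniformly. Independently pick one string for each block and each single, with the bias of its layer, so that in every coordinate some string has a one. Form each block, and each single as one probe, at $v$ and its string.

In the YES case, the *dictator family* consists of the sets $(v',y)$ with $y_{\sigma(v')}=1$. It contains a $\beta''$ fraction of a layer of bias $\beta$. Lifts never erase a one, so this family satisfies a clause whenever $\sigma$ satisfies all edges used by the clause's probes. It therefore violates a random clause with at most $Q$ probes with probability at most $Q\eta$. Each violated clause can be satisfied by adding one single.

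### A.2 Proof of Theorem 3

Use one layer of unit-weight sets with $\beta=1/(f+1)$. Choose $\varepsilon$ so that $\lambda(\beta''+\varepsilon)+\alpha<1-\varepsilon$, and then $\delta$ so that $(e(f+1)\delta/\varepsilon)^\varepsilon\le1/4$. Take $T$ and $\tau$ from Lemma 9. Choose $\eta$ with $100(fT+1)\eta\le\varepsilon$ and $4\eta/(\varepsilon\tau^2)\le\delta$.

A random clause has $f$ blocks and one single. Independently in each coordinate, exactly one of its $f+1$ strings, chosen uniformly, has a one. For each set $i$, independently draw one clause conditioned on its single being $i$. Thus $\ell=n$. The single of a random clause is uniform, so these $n$ conditional distributions average to the unconditioned one.

*YES case.* With probability at least $0.99$, the dictator family violates at most $\varepsilon n$ clauses. Then $\mathrm{OPT}\le(\beta''+\varepsilon)n$, and $\lambda\,\mathrm{OPT}+\alpha\ell$ is below $(1-\varepsilon)n$ by a constant factor.

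*NO case.* Fix $C$, and call a clause *exceptional* if $C$ contains one of its blocks but not its single. Given $v$, a random clause is exceptional with probability at most $\delta$ if $q_v<\delta$. If $v$ is quiet and $q_v\ge\delta$, this probability is at most $f\delta$ by Lemma 9. With Lemma 8, the overall probability is at most $(f+1)\delta$.

By the Chernoff bound, the probability that at least $\varepsilon n$ of the drawn clauses are exceptional is at most $(e(f+1)\delta/\varepsilon)^{\varepsilon n}\le4^{-n}$. With probability at least $1-2^{-n}$, this happens for no $C$. If $C$ is feasible, the clause of every $i\notin C$ is exceptional. Hence $\mathrm{OPT}\ge(1-\varepsilon)n$. □

### A.3 Proof of Theorem 4

We need a pairwise independent distribution that avoids the zero string. Its existence also follows from Ramachandra and Natarajan [2020].

**Lemma 10.** *Let $\beta_1,\dots,\beta_h\in(0,1)$ be rationals with $\sum_i\beta_i-\max_i\beta_i>1$. There are pairwise independent bits with these means that are never all zero, and none of which is a function of the others.*

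*Proof.* Scale the $\beta_i$ by a common factor below one to get numbers $\alpha_i$ with $\sum_i\alpha_i=1+\zeta$, where $\zeta=\max_i\alpha_i$. With probability $\zeta^2$, draw independent bits with means $\alpha_i/\zeta$; one of these means equals one. With probability $(1-\zeta)\alpha_i$, set only bit $i$ to one. These probabilities sum to one. The means are $\alpha_i$, and the pairwise products have means $\alpha_i\alpha_j$.

Now lift each bit independently to mean $\beta_i$. This preserves pairwise independence. For $j\ne i$, the support contains both the unit vector $e_j$ and $e_j+e_i$, so bit $i$ is not a function of the others. □

Fix a rational $0<\varepsilon\le\varepsilon_0/20$ and let $a=\ln K/f$.

**The extreme ranges.** If $a<\varepsilon$, then $f$ is large and $f\gamma(a)<(1+\varepsilon)f$. Unweighted vertex cover in $f$-uniform hypergraphs is UG-hard to approximate within any constant below $f$ [Khot and Regev, 2008]. It is an instance with one group.

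If $a>1/\varepsilon$, then $K$ is large and $f\gamma(a)<(1+\varepsilon)\ln K$. Unweighted set cover with sets of size at most $K$ is NP-hard to approximate within $\ln K-O(\ln\ln K)$ [Trevisan, 2001]. Replace each element by a group of quota one that has a private element for each set containing it. This gives a $K$-sparse instance of frequency one.

In both cases $\ell/K\le\mathrm{OPT}$. Either guarantee would therefore give the ratio $\lambda+1$, which is below the hardness threshold.

**The construction.** Now let $\varepsilon\le a\le1/\varepsilon$. Then $f$ is large in terms of $\varepsilon$, and $K\ge e^{\varepsilon f}$. Fix a grid $U$ as in Lemma 7 with $u_*\le\varepsilon^3$. Put $\delta=\varepsilon^2/4$, and take $T$ from Lemma 9. Both $U$ and $T$ depend only on $\varepsilon$.

By Lemma 7 and the minimax theorem, there are rationals $\nu_u\ge0$ with
$$\sum_{u\in U}\nu_uu=1,\qquad\sum_{u\in U}\nu_uH_a(b,u)\ge(1-\varepsilon)^2\gamma(a)\quad\text{for all }b\in U\setminus\{1\}.\tag{5}$$
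For each $u\in U$, create a layer of $n$ sets with bias $(1+\varepsilon)u/f$ and weight $\nu_u$. Thus $m=|U|n$ and $w_{\max}\le1/u_*$.

A random clause has a uniformly random *type* $(b,u)\in U^2$. It has $f$ blocks in layer $b$ and
$$M=\lfloor f(1-b)/u\rfloor+1$$
singles in layer $u$. The biases of its strings sum to more than $1+\varepsilon$, and each is at most $\varepsilon$. We draw the strings coordinatewise from the distribution of Lemma 10. Let $Q$ be the largest number of probes in a clause, so that $f\le Q=O_\varepsilon(f)$.

Choose $\tau$ so that Lemma 9 holds in every layer, and so that (M2) holds for every type with error $1/K$ for influences up to $T^2\tau$. Finally choose $\eta$ sufficiently small.

Draw $\ell_0=\lfloor Kn/(6Q)\rfloor$ independent clauses. Delete every clause that uses a set occurring in more than $K$ of them. The resulting instance is $K$-sparse.

The number of clauses using a given set is binomial with mean at most $K/6$. For $d>K$, it is at least $d$ with probability at most $2^{-d}$. The expected number of deletions is thus at most $m\sum_{d>K}d2^{-d}\le m/100$. With probability at least $0.99$, at most $m$ clauses are deleted.

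Consider a family that violates a random clause with probability at least $16m/\ell_0$. It violates at least $8m$ of the drawn clauses, except with probability $e^{-2m}$. A union bound over the $2^m$ families shows that, with probability at least $0.98$,
$$\text{every feasible family violates a random clause with probability }O_\varepsilon(f/K).\tag{6}$$

**YES case.** By (5), the dictator family has weight $(1+\varepsilon)n/((1-\varepsilon)^2f)$. With probability at least $0.99$, satisfying its violated clauses costs at most $100Q\eta\ell_0/u_*$. For small $\eta$ we get $\mathrm{OPT}\le(1+5\varepsilon)n/f$. Also $\ell w_{\max}/K\le n/(6fu_*)\le\varepsilon n$. Since $\gamma(a)\ge1$, either guarantee gives expected weight at most
$$(1-\varepsilon_0+6\varepsilon)\gamma(a)n\le(1-14\varepsilon)\gamma(a)n.$$

**NO case.** Assume (6), and let $C$ be feasible. Write $q_v(u)$ for the value of $q_v$ in layer $u$. By Lemma 8 and Markov's inequality, at least a $1-2\varepsilon$ fraction of the vertices $v$ have two properties: $v$ is quiet in all layers, and for every type the violation probability given $v$ is $O_\varepsilon(f/K)$. For every such $v$ we claim that
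$$1-q_v(u)\ge(1-\varepsilon)^2H_a(b,u)\qquad\text{for some }b\in U\setminus\{1\}\text{ and all }u\in U.\tag{7}$$

If $q_v(u)<\delta$ for all $u$, then any $b$ works. Otherwise let $b$ be the largest point of $U$ with $q_v(b)\ge\delta$. The inequality in (7) is then immediate for $u>b$.

Let $u\le b$. Given its strings, the blocks and singles of a clause are independent. A block fails to lie inside $C$ with probability $1-(1-G_v)^T$, and a single lies outside $C$ with probability $G_v$, each evaluated in its own layer at its own string. By (M2) and Lemma 9, a clause of type $(b,u)$ at $v$ is violated with probability at least
$$(1-\delta)^fq_v(u)^M-1/K.$$
We have $(1-\delta)^{-f}\le e^{\varepsilon^2f/2}\le K^{\varepsilon/2}$. For large $f$, the factor $O_\varepsilon(f)$ is also at most $K^{\varepsilon/2}$. Hence
$$q_v(u)^M\le K^{-(1-\varepsilon)}.$$

If $b=1$, then $M=1$, and the case $u=b$ contradicts $q_v(b)\ge\delta$. So $b\le1-\varepsilon$, and $M\le f(1-b)/((1-\varepsilon)u)$ for large $f$. It follows that
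$$1-q_v(u)\ge1-\exp\Big(-\frac{(1-\varepsilon)^2au}{1-b}\Big)\ge(1-\varepsilon)^2H_a(b,u),$$
which proves (7).

Combining (5) and (7),
$$w(C)=n\,\mathbb E_v\sum_{u\in U}\nu_u(1-q_v(u))\ge(1-2\varepsilon)(1-\varepsilon)^4\gamma(a)n\ge(1-6\varepsilon)\gamma(a)n.$$
This exceeds the bound of the YES case by a constant factor. □
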